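\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Cost Analysis of Action Poisoning Attacks\\ on Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual bandit systems can be misled by an adversary who replaces the actions they select. Liu and Lai proposed a black-box attack of this kind and bounded its cost against LinUCB by $O(\log^3 T)$. In this paper, we give a short proof of their bound, with its constants. The proof rests on two observations: the attacker's clipped mixing probability minimizes its estimated bias, and online ridge regression amplifies the Euclidean norm of a sequence of biases by at most a constant factor. The same proof improves the cost to $O(\log^2 T)$. We have to correct one parameter of the attack, its confidence radius. An example shows that the theorem is false with the original radius when contexts depend on the past.
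\end{abstract}

\section{Introduction}

Linear contextual bandits are a standard model for sequential decisions with side information, such as news recommendation~\cite{li2010}. When the decisions travel through a network, an adversary may replace them before they are carried out. The agent then credits the reward of one arm to another. This is called action poisoning.

Liu and Lai~\cite{LL} designed a black-box action poisoning attack for this model. The attacker estimates the rewards of the arms. It answers each pull of a non-target arm by mixing the target arm with an arm that appears to be the worst. The main result of~\cite{LL}, Theorem~2 there, bounds the cost of this attack and the number of non-target pulls of LinUCB by $O(\log^3 T)$. Its proof builds confidence intervals for the attacker and bounds the resulting bias in the agent's rewards through four cases. It then builds wider confidence intervals for the agent, which absorb all past biases, and finally counts pulls.

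In this paper, we show that the four cases and the wider intervals are both unnecessary. Our contributions are as follows.

\begin{itemize}
\item We bound the bias by one comparison with the white-box attack. This works because the clipped probability used by the attacker is a minimizer of the estimated bias.
\item We separate the bias from the agent's estimate by linearity. The rest of the estimate is an ordinary ridge regression, and the effect of the bias is bounded by one telescoping sum. A triangle inequality then counts the non-target pulls.
\item We obtain the bound of~\cite{LL} for every regularization parameter, with failure probability $2\delta$ in place of $3\delta$. It follows from a stronger bound, whose leading term has order $Kd^2\log^2T$ in place of $K^2d^4\log^3T$ for $K$ arms in dimension $d$.
\item We correct the attacker's confidence radius, whose derivation in~\cite{LL} applies Azuma's inequality to a sum that is not a martingale. We prove that a correction is necessary. The rest of the attack, the attacker's knowledge and the agent are unchanged. Wherever the original confidence intervals are valid, our proof also applies to the original radius.
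\end{itemize}

\section{Related Work}

We review earlier work on attacks, and then the results on regression that are closest to our argument.

\noindent\textbf{Attack models.} Reward poisoning is studied in~\cite{jun2018,liushroff} for multi-armed bandits and in~\cite{ma2018,garcelon} for linear contextual bandits. Action poisoning is studied in~\cite{LLmab} for multi-armed bandits and in~\cite{LLrl} for reinforcement learning. The closest work is~\cite{LL}. From it we take the attack, the comparison with a scaled copy of the target arm, and the plan of bounding the bias by the attacker's confidence widths and summing their squares. A journal version~\cite{LLjournal} extends the attack to generalized linear models. Our numbering of their results and our comments on their proofs refer only to~\cite{LL}.

\noindent\textbf{Ridge regression.} Like~\cite{LL}, we use the confidence bound and the elliptical potential lemma of~\cite{APS}. Our Lemma~\ref{lem:ridge} is also known. It follows from an identity that is implicit in~\cite{AW} and explicit in~\cite[Theorem~1]{ZK}, and it is closely related to the $H^\infty$ bounds for recursive least squares in~\cite{HK}. Online regression bounds have been used in bandit analyses before, for example in~\cite{FR,JK}. The gap between concentration for fixed and for adaptive designs, which underlies our counterexample, is well known; see~\cite{chu,lattimore}.

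\section{Problem Setup}

We use the model of~\cite{LL}. There are $K\ge2$ arms with unknown vectors $\theta_i\in\mathbb R^d$, where $\|\theta_i\|_2\le S$. In round $t$ the agent sees a context $x_t\in\mathcal D\subset\mathbb R^d$ with $\|x_t\|_2\le L$ and selects an arm $I_t$. The attacker replaces $I_t$ by a possibly random arm $I_t^0$. Both then observe
\[
r_t=\mu_{t,I_t^0}+\eta_t,\qquad\text{where }\mu_{t,i}=\ip{x_t}{\theta_i}.
\]
Let $F_{t-1}$ be the $\sigma$-algebra of everything that precedes the draw of $I_t^0$, including $x_t$ and $I_t$. Contexts may depend on the past. The noise is conditionally $R$-subgaussian: $\mathbb E[e^{a\eta_t}\mid F_{t-1},I_t^0]\le e^{a^2R^2/2}$ for all real $a$.

All mean rewards are positive on $\mathcal D$, so $0<\mu_{t,i}\le LS$. Arm $K$ is the target, and $\gamma=\min_{x\in\mathcal D}\ip{x}{\theta_K}>0$. As in~\cite{LL}, the attacker knows a margin between the target and the worst arm.

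\begin{assump}\label{asp}
For a known $\alpha\in(0,\frac12)$ and all $t$, we have $\mu_{t,*}:=\min_i\mu_{t,i}\le(1-2\alpha)\mu_{t,K}$.
\end{assump}

For a horizon $T$, let
\[
\mathcal C=\{t\le T:I_t^0\ne I_t\},\qquad \mathcal N=\{t\le T:I_t\ne K\}.
\]
The cost of the attack is $|\mathcal C|$, and the target is pulled $T-|\mathcal N|$ times. The attacks below never alter a pull of the target, so $\mathcal C\subseteq\mathcal N$. As in~\cite{LL}, the task is therefore to bound $|\mathcal N|$.

\section{Attack Schemes and Cost Analysis}

We first recall LinUCB and the two attacks of~\cite{LL}, and then bound the cost of the black-box attack. Throughout, $\lambda>0$ and $\delta\in(0,\frac12)$; for larger $\delta$ the probability guarantees are empty. Put $\sigma=\sqrt{R^2+L^2S^2/4}$, $\ell(N)=\log(1+NL^2/(d\lambda))$, and
\[
\omega(N)=\sqrt\lambda S+R\sqrt{2\log(K/\delta)+d\,\ell(N)},\qquad
\rho(N)=\sqrt\lambda S+\sigma\sqrt{2\log(K/\delta)+d\,\ell(N)}.
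\]

\subsection{Overview of LinUCB}

Write $\|x\|_V=\sqrt{x^\top Vx}$. The \emph{ridge regression} of responses $y_t$ over a set $\tau$ of rounds consists of
\[
V_t=\lambda\mathbf I+\sum_{s\in\tau,\,s<t}x_sx_s^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{s\in\tau,\,s<t}y_sx_s,\qquad
v_t=\|x_t\|_{V_t^{-1}},\qquad
N_t=|\{s\in\tau:s<t\}|.
\]
Apart from Hoeffding's lemma, the cost analysis cites only the following standard result.

\begin{fact}[{\cite[Theorem~2, Lemmas~10 and~11]{APS}}]\label{fact}
\textup{(a)} For every $\tau$ and $T$, $\sum_{t\in\tau,\,t\le T}\min\{1,v_t^2\}\le2d\,\ell(T)$.

\textup{(b)} Let $\|\theta\|_2\le S$. Suppose that $\{t\in\tau\}\in F_{t-1}$ and that, for $t\in\tau$, the variable $y_t-\ip{x_t}{\theta}$ is $F_t$-measurable and $\nu$-subgaussian given $F_{t-1}$. Then, with probability at least $1-\delta/K$, for all $t$,
\[
|\ip{x_t}{\hat\theta_t-\theta}|\le\Bigl(\sqrt\lambda S+\nu\sqrt{2\log(K/\delta)+d\,\ell(N_t)}\Bigr)v_t .
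\]
\end{fact}

The restriction to $\tau$ is obtained by setting the covariate and the response to zero in the other rounds.

For each arm $i$, LinUCB keeps the ridge regression $(\hat\theta_{t,i},v_{t,i},N_{t,i})$ of $r_t$ over $\tau_i=\{t:I_t=i\}$. It selects an arm with the largest \emph{index} $\ip{x_t}{\hat\theta_{t,i}}+\omega(N_{t,i})v_{t,i}$.

\subsection{White-box Attack}\label{sec:white}

The attacker wants every non-target arm to appear to have the vector $(1-\alpha)\theta_K$. Suppose that it plays the target, of mean $a$, with probability $\epsilon$, and an arm of mean $c$ otherwise. The mean reward then exceeds $(1-\alpha)a$ by
\[
f(\epsilon;a,c)=(\epsilon-1+\alpha)\,a+(1-\epsilon)\,c .
\]
Assumption~\ref{asp} gives $f(\frac12;\mu_{t,K},\mu_{t,*})\le0$, while $f(1-\alpha;\mu_{t,K},\mu_{t,*})=\alpha\mu_{t,*}>0$. Hence there is $\epsilon_t^*\in[\frac12,1-\alpha]$ with
\begin{equation}\label{eq:white}
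f(\epsilon_t^*;\mu_{t,K},\mu_{t,*})=0 .
\end{equation}
The white-box attack mixes the target with the worst arm using $\epsilon_t^*$. We need it only for comparison.

\subsection{Black-box Attack}\label{sec:black}

The black-box attacker replaces the unknown means by estimates $\hat\mu_{t,i}$ with half-widths $h_{t,i}$, defined below. If $I_t=K$, it sets $I_t^0=K$. Otherwise it computes
\[
I_t^\dag\in\arg\min_{i\ne K}\,(\hat\mu_{t,i}-h_{t,i}),\qquad
\epsilon_t=\operatorname{clip}\left(\frac12,\ \frac{(1-\alpha)\hat\mu_{t,K}-\hat\mu_{t,I_t^\dag}}{\hat\mu_{t,K}-\hat\mu_{t,I_t^\dag}},\ 1-\alpha\right),
\]
and plays $I_t^0=K$ with probability $\epsilon_t$ and $I_t^0=I_t^\dag$ with probability $1-\epsilon_t$. Here $\operatorname{clip}(a,x,b)$ is the point of $[a,b]$ nearest to $x$. If the denominator vanishes, any $\epsilon_t\in[\frac12,1-\alpha]$ may be used.

The estimates use importance weights. Let $\tau_K^\dag$ be the set of all rounds, and let $\tau_i^\dag=\{t:I_t\ne K,\ I_t^\dag=i\}$ for $i\ne K$. For $t\in\tau_i^\dag$, put
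\[
w_{t,i}=\frac{\mathbf 1\{I_t^0=i\}}{\mathbb P(I_t^0=i\mid F_{t-1})}\in[0,\phi_i],
\qquad\text{where }\phi_K=2\text{ and }\phi_i=1/\alpha\text{ for }i\ne K.
\]
Let $(\hat\theta^0_{t,i},v^0_{t,i},N^\dag_{t,i})$ be the ridge regression of $w_{t,i}r_t$ over $\tau_i^\dag$. Then $\hat\mu_{t,i}=\ip{x_t}{\hat\theta^0_{t,i}}$ and $h_{t,i}=\beta^0_{t,i}v^0_{t,i}$, where $\beta^0_{t,i}$ is an $F_{t-1}$-measurable radius. The radius in~\cite{LL} is
\[
\beta^{\mathrm{LL}}_{t,i}=\phi_i\bigl(\omega(N^\dag_{t,i})+\kappa\bigr),\qquad \kappa=LS\sqrt{\tfrac12\log(2KT/\delta)} .
\]
We allow any radius that satisfies
\begin{equation}\label{eq:radius}
\beta^0_{t,i}\ge\phi_i\,\rho(N^\dag_{t,i})\qquad\text{for all $t$ and $i$.}
\end{equation}
The right side uses only quantities that the attacker of~\cite{LL} knows. Section~\ref{sec:radius} compares the two radii.

The analysis follows two sequences. In a round with $I_t=i\ne K$, define
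\[
b_t=\mathbb E[r_t\mid F_{t-1}]-(1-\alpha)\mu_{t,K}=f(\epsilon_t;\mu_{t,K},\mu_{t,I_t^\dag}),
\qquad
p_t=x_t^\top V_{t,i}^{-1}\sum_{s\in\tau_i,\,s<t}b_sx_s ,
\]
where $V_{t,i}$ is the agent's matrix for arm $i$. Thus $b_t$ is the bias of the reward, and $p_t$ is the part of the agent's prediction that is caused by earlier biases. The first lemma contains all of the probability in the argument.

\begin{lemma}\label{lem:conf}
\textup{(i)} Under \eqref{eq:radius}, with probability at least $1-\delta$,
\begin{equation}\label{eq:att}
|\hat\mu_{t,i}-\mu_{t,i}|\le h_{t,i}\qquad\text{for all $t$ and $i$.}
\end{equation}
\textup{(ii)} For any radius, with probability at least $1-\delta$,
\begin{equation}\label{eq:agent}
\alpha\gamma\le p_t+2\rho(t)\,v_{t,I_t}\qquad\text{for all $t$ with $I_t\ne K$.}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:conf}. By \eqref{eq:agent}, a non-target pull requires a large width or a large $p_t$. The next two lemmas, proved in Appendices~\ref{app:bias} and~\ref{app:ridge}, control $b_t$ and then $p_t$. Both are deterministic.

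\begin{lemma}\label{lem:bias}
If $I_t\ne K$ and \eqref{eq:att} holds in round $t$, then $|b_t|\le h_{t,K}+h_{t,I_t^\dag}$.
\end{lemma}

\begin{lemma}[see \cite{AW,ZK}]\label{lem:ridge}
Every ridge regression satisfies
\[
\sum_{t\in\tau,\,t\le T}\frac{(y_t-\ip{x_t}{\hat\theta_t})^2}{1+v_t^2}\le\sum_{t\in\tau,\,t\le T}y_t^2 .
\]
\end{lemma}

We apply Lemma~\ref{lem:ridge} to the responses $b_t$, whose predictions are the $p_t$. In this way the sum of squared biases is charged once. In~\cite{LL} it enters the agent's confidence interval in every round. Combining the three lemmas gives the following bound, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asp} holds and that the black-box attack is run against LinUCB with a radius satisfying \eqref{eq:radius}. With probability at least $1-2\delta$,
\[
|\mathcal C|\le|\mathcal N|\le\frac{2d(K-1)}{(\alpha\gamma)^2}\,\ell(T)\left(\frac{6M}{\alpha}\right)^2
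\]
for all $T\ge1$ and all $M\ge\rho(T)$ such that $\beta^0_{t,i}\le M/\alpha$ for every $t\le T$ and every $i$.
\end{theorem}

With equality in \eqref{eq:radius}, we may take $M=\rho(T)$. The attacker then does not need to know $T$, and the cost is $O(\log^2T)$, the order stated in~\cite{LL} for the white-box attack. Appendix~\ref{app:cor} compares constants and recovers the bound of~\cite[Theorem~2]{LL}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\beta^0_{t,i}$ be either $\phi_i\rho(N^\dag_{t,i})$ or $\max\{\beta^{\mathrm{LL}}_{t,i},\phi_i\rho(N^\dag_{t,i})\}$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:LL}
|\mathcal C|\le|\mathcal N|\le\frac{2d(K-1)}{(\alpha\gamma)^2}\,\ell(T)\left(2+\frac{4d}{\alpha}\sqrt{K\ell(T)}\right)^2\bigl(\omega(T)+\kappa\bigr)^2 .
\end{equation}
For the first choice of radius, this holds for all $T\ge1$ simultaneously.
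\end{corollary}

\subsection{The Attacker's Radius}\label{sec:radius}

Our proof covers the unmodified attack, with radius $\beta^{\mathrm{LL}}$, in two situations. First, if $\lambda\ge L^2$ and $d\le\max\{2,32R^2/(LS)^2\}$, then $\beta^{\mathrm{LL}}$ is the second radius of Corollary~\ref{cor} up to round $T$ (see Appendix~\ref{app:cor}). Second, we use \eqref{eq:radius} only to obtain \eqref{eq:att}. In any setting where $\beta^{\mathrm{LL}}$ gives \eqref{eq:att} up to round $T$ with probability $1-2\delta$, the same proof therefore gives \eqref{eq:LL} with probability $1-3\delta$.

Lemma~2 of~\cite{LL} asserts that the second situation always occurs. Its proof applies Azuma's inequality to a sum over rounds $s<t$ with weights $x_t^\top(V^0_{t,i})^{-1}x_s$, where $V^0_{t,i}$ is the attacker's matrix. These weights depend on what happens after round $s$, so the summands are not martingale differences. No other argument can close this gap in general.

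\begin{proposition}\label{prop}
Fix $\delta\in(0,\frac13)$. There are instances satisfying Assumption~\ref{asp}, with $K=3$, $\lambda=L^2=3$ and $T\to\infty$, in which the right side of \eqref{eq:LL} is $o(T)$, but the attack with radius $\beta^{\mathrm{LL}}$ has $|\mathcal N|\ge T/110$ with probability tending to one.
\end{proposition}

The proof, in Appendix~\ref{app:prop}, is not used elsewhere. Its contexts depend on the past. We do not settle whether $\beta^{\mathrm{LL}}$ always suffices when the contexts are fixed in advance. Corollary~\ref{cor} holds for both kinds of contexts.

\section{Conclusion}

We have given a short proof of the cost bound of Liu and Lai for black-box action poisoning of LinUCB, after a necessary correction of the attacker's radius. The proof compares the attacker's mixing probability with the white-box probability, and passes the resulting biases through the agent's regression in Euclidean norm. It also lowers the bound from $O(\log^3T)$ to $O(\log^2T)$. A natural next question is whether the factor $\alpha^{-4}$ can be reduced to the factor $\alpha^{-2}$ of the white-box bound.

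\appendix

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

Let $w\in[0,\phi]$ be determined by $F_{t-1}$ and $I_t^0$. Given both, $w\eta_t$ is $\phi R$-subgaussian. Given $F_{t-1}$, the variable $w\mu_{t,I_t^0}\in[0,\phi LS]$ is $\phi LS/2$-subgaussian after centering, by Hoeffding's lemma. Taking the two conditional expectations in turn shows that $wr_t-\mathbb E[wr_t\mid F_{t-1}]$ is $\phi\sigma$-subgaussian given $F_{t-1}$.

(i) For $t\in\tau_i^\dag$ we have $\mathbb E[w_{t,i}r_t\mid F_{t-1}]=\mu_{t,i}$. Apply Fact~\ref{fact}(b) to each of the attacker's $K$ regressions with $\nu=\phi_i\sigma$. The resulting radius is at most $\phi_i\rho(N^\dag_{t,i})\le\beta^0_{t,i}$.

(ii) Apply Fact~\ref{fact}(b) to $r_t$ over $\tau_K$, with $\theta=\theta_K$ and $\nu=R$. For each $i\ne K$, apply it to $r_t-b_t$ over $\tau_i$, with $\theta=(1-\alpha)\theta_K$ and $\nu=\sigma$. All $K$ conclusions hold with probability at least $1-\delta$.

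Now let $I_t=i\ne K$. The index of arm $K$ is at least $\mu_{t,K}$, hence so is the index of arm $i$. By linearity, the regression of $r_t-b_t$ predicts $\ip{x_t}{\hat\theta_{t,i}}-p_t$. Therefore
\[
\mu_{t,K}\le\ip{x_t}{\hat\theta_{t,i}}+\omega(t)v_{t,i}\le(1-\alpha)\mu_{t,K}+p_t+\bigl(\rho(t)+\omega(t)\bigr)v_{t,i}.
\]
Since $\omega\le\rho$ and $\mu_{t,K}\ge\gamma$, this gives \eqref{eq:agent}. \qed

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

Drop the subscript $t$, and write $j=I^\dag$ and $\hat f=f(\,\cdot\,;\hat\mu_K,\hat\mu_j)$. The function $\hat f$ is affine. Either it is constant, or $\epsilon$ is the point of $[\frac12,1-\alpha]$ nearest to its root. Hence $|\hat f(\epsilon)|\le|\hat f(\epsilon^*)|$.

The worst arm is not $K$, so the choice of $j$ and \eqref{eq:att} give
\[
\hat\mu_j-h_j\le\mu_*\le\mu_j\le\hat\mu_j+h_j .
\]
Thus $\hat\mu_j$ is within $h_j$ of both $\mu_j$ and $\mu_*$. On $[\frac12,1-\alpha]$, the coefficients of $a$ and $c$ in $f$ have absolute value at most $\frac12$. On this interval, $\hat f$ is therefore within $h=(h_K+h_j)/2$ of both $f(\,\cdot\,;\mu_K,\mu_j)$ and $f(\,\cdot\,;\mu_K,\mu_*)$. By \eqref{eq:white},
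\[
|b|\le|\hat f(\epsilon)|+h\le|\hat f(\epsilon^*)|+h\le2h. \tag*{\qedsymbol}
\]

\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

Let $J_t(\theta)=\lambda\|\theta\|_2^2+\sum_{s\in\tau,\,s<t}(y_s-\ip{x_s}{\theta})^2$. Completing the square gives $J_t(\theta)=\min J_t+\|\theta-\hat\theta_t\|_{V_t}^2$. For $t\in\tau$ and every $\theta$, two uses of the Cauchy--Schwarz inequality give
\[
(y_t-\ip{x_t}{\hat\theta_t})^2\le\bigl(|y_t-\ip{x_t}{\theta}|+v_t\|\theta-\hat\theta_t\|_{V_t}\bigr)^2\le(1+v_t^2)\bigl(J_{t+1}(\theta)-\min J_t\bigr).
\]
So the term of round $t$ is at most $\min J_{t+1}-\min J_t$. The sum telescopes to $\min J_{T+1}\le J_{T+1}(0)$, which is the claimed bound. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:conf}, both \eqref{eq:att} and \eqref{eq:agent} hold with probability at least $1-2\delta$. Assume that they do, and fix $T$ and $M$. Since $M\ge\rho(T)\ge\sigma\ge LS/2$, we have $LS\le2M\le M/\alpha$.

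Write $\bar v=\min\{1,v\}$, and let $\|\cdot\|$ be the Euclidean norm of a sequence indexed by $t\in\mathcal N$. By Fact~\ref{fact}(a), applied arm by arm, each of the sequences $\bar v_{t,I_t}$, $\bar v^0_{t,I_t^\dag}$ and $\bar v^0_{t,K}$ has norm at most
\[
G=\sqrt{2d(K-1)\ell(T)} .
\]

The bias $b_t$ is a difference of two numbers in $[0,LS]$, so $|b_t|\le M/\alpha$. Together with Lemma~\ref{lem:bias}, this gives
\[
|b_t|\le\frac M\alpha\bigl(\bar v^0_{t,K}+\bar v^0_{t,I_t^\dag}\bigr),\qquad\text{and hence}\qquad\|b\|\le\frac{2MG}{\alpha}.
\]

Put $g_t=|b_t-p_t|/(1+v_{t,I_t}^2)^{1/2}$. Lemma~\ref{lem:ridge}, applied to $b_t$ over each $\tau_i$ with $i\ne K$, gives $\|g\|\le\|b\|$. Every $t\in\mathcal N$ satisfies
\[
\alpha\gamma\le2M\bar v_{t,I_t}+|b_t|+\sqrt2\,g_t .
\]
This follows from \eqref{eq:agent} if $v_{t,I_t}\le1$, and from $\alpha\gamma\le LS\le2M$ otherwise. Taking norms, we get
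\[
\alpha\gamma\sqrt{|\mathcal N|}\le2MG+(1+\sqrt2)\|b\|\le(3+2\sqrt2)\frac{MG}{\alpha}\le\frac{6MG}{\alpha}. \tag*{\qedsymbol}
\]

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Write $\ell=\ell(T)$ and $B=\omega(T)+\kappa$. If $\ell<2$, concavity of the logarithm gives $\ell\ge TL^2/(4d\lambda)$. Since $B^2\ge\lambda S^2$, the right side of \eqref{eq:LL} is then at least $2TL^2S^2/(\alpha\gamma)^2\ge T$, and there is nothing to prove.

Let $\ell\ge2$. We have $\sigma\le R+LS/2$, and $\kappa\ge LS$ because $2KT/\delta\ge8>e^2$. Hence
\[
\rho(T)\le\omega(T)+\frac{LS}2\sqrt{2\log(K/\delta)+d\ell}\le B\sqrt{1+d\ell/4}=:M .
\]
Both radii are at most $M/\alpha$ up to round $T$, so Theorem~\ref{thm:main} applies. It gives \eqref{eq:LL}, because
\[
(6M)^2=(36+9d\ell)B^2\le27d\ell B^2\le16d^2K\ell B^2. \tag*{\qedsymbol}
\]

We also verify the first claim of Section~\ref{sec:radius}. Let $D=\max\{2,d\}$. If $\lambda\ge L^2$, then $2\log(K/\delta)+d\ell\le D\log(2KT/\delta)$. The condition on $d$ gives $\sigma-R\le\min\{LS/2,\,L^2S^2/(8R)\}\le LS/\sqrt{2D}$. Thus $\rho(N)-\omega(N)\le\kappa$ for all $N\le T$.

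\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Let $n$ be a large multiple of $32$. Take $d=n+3$, $T=n^4$, $\alpha=\frac14$, $S=\lambda=L^2=3$, and no noise, so that $R=0$. Then $\omega\equiv\sqrt{27}$, the radius $\beta^{\mathrm{LL}}$ is $O(\sqrt{\log n})$, and the right side of \eqref{eq:LL} is $O(\gamma^{-2}n^3\log^3n)$.

In an orthonormal basis $e_0,\dots,e_n,a_1,a_2$, let
\[
\theta_1=e_0+a_1,\qquad\theta_2=e_0+a_2,\qquad\theta_3=2e_0 .
\]
Let $\mathcal D$ consist of the vectors $e_0+z$, $e_0+z+a_1$ and $e_0+z+a_2$, where $z$ is a unit vector in the span of $e_1,\dots,e_n$. The target always has mean $2$ and the worst arm has mean $1$. So Assumption~\ref{asp} holds, $\gamma=2$, and the right side of \eqref{eq:LL} is $o(T)$.

We use three formulas for ridge regression with $\lambda=3$.
\begin{itemize}
\item[(a)] Suppose the data are one response $y_j$ at $e_0+e_j$ for each $j$ in a set $A$. By the normal equations, the estimate is $ce_0+\sum_{j\in A}\frac{y_j-c}{4}e_j$, where $c=\sum_{j\in A}y_j/(|A|+4)$.
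\item[(b)] Suppose the prediction at $x$ is $q$ and $\|x\|^2_{V^{-1}}=u$. After $m$ further samples at $x$ with average response $\bar y$, these become $\frac{q+mu\bar y}{1+mu}$ and $\frac{u}{1+mu}$, by the Sherman--Morrison formula.
\item[(c)] The agent's data for the target are exact, so its prediction error at $x$ is $\lambda|x^\top V^{-1}\theta_3|\le\sqrt{27}\,\|x\|_{V^{-1}}$. By (b), after $m\ge1$ pulls at $x$ the target's index at $x$ is at most $2+\sqrt{108/m}$.
\end{itemize}

\noindent\textbf{Phase 1.} For $j=1,\dots,n$, repeat the context $e_0+e_j$ until the agent pulls a non-target arm. Until then, the data of both non-target arms are orthogonal to $e_j$. They thus have $u\ge\frac13$ and, by (a), a nonnegative prediction, so their indices are at least $3$. By (c), step $j$ lasts at most $110$ rounds.

Label $j$ by the pair $(I_t,I_t^\dag)\in\{1,2\}^2$ of its last round. Call $j$ a \emph{hit} if $I_t^0=I_t^\dag$ in that round, and a \emph{miss} otherwise. Both outcomes have conditional probability at least $\frac14$. For each label, the number of hits minus the sum of their conditional probabilities is a martingale in $j$ with variance at most $n$. By Chebyshev's inequality, all four final values lie in $[-n/32,n/32]$ with probability $1-O(1/n)$. Assume this event; outside it, continue with arbitrary contexts.

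Some label $(i,k)$ occurs at least $n/4$ times, so it has at least $n/32$ hits and at least $n/32$ misses. Choose exactly $n/32$ of each, and put
\[
z=\frac4{\sqrt n}\Bigl(\sum_{\text{chosen hits}}e_j-\sum_{\text{chosen misses}}e_j\Bigr),\qquad i'=3-i,\qquad k'=3-k .
\]

\noindent\textbf{Phase 2.} Show $x=e_0+z+a_{k'}$ in all remaining rounds. At $x$, arm $k$ has mean $1$, while arm $k'$ and the target have mean $2$. Every regression has $\|x\|_{V^{-1}}\le1$.

The attacker's responses in Phase~1 lie in $[2,4]$ at hits and are $0$ at misses. By (a), its estimate of arm $k$ at $x$ is at least $\sqrt n/16$. For large $n$, its lower confidence bound for arm $k$ therefore exceeds $8$. Its data for arm $k'$ are orthogonal to $z$ and $a_{k'}$, so that estimate starts in $[0,4]$. New responses lie in $[0,8]$, so by (b) it never exceeds $8$. Hence the attacker always chooses $I_t^\dag=k'$ and never updates arm $k$. Every reward in Phase~2 equals $2$.

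The agent's Phase~1 data for arm $i'$ are also orthogonal to $z$ and $a_{k'}$. This arm thus starts with $q\ge0$ and $\frac13\le u\le1$. By (b), after $m$ pulls in Phase~2 its index is at least
\[
2-\frac{2}{1+mu}+\frac{3}{\sqrt{1+mu}}\ge2+\frac1{\sqrt{1+m}}\ge2+\frac1{\sqrt{1+|\mathcal N|}} .
\]
By (c), the target is pulled at most $108(1+|\mathcal N|)+1$ times in Phase~2. Therefore $T\le110n+109|\mathcal N|+109$, and $|\mathcal N|\ge T/110$ for large $n$. \qed

\end{document}
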